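# Hiding Many Properties of Microdata by Suppressing Few Records

Claude

*Autonomous unpublished manuscript*

## Abstract

A table can be sensitive because of properties that belong to no single record, such as which disease dominates a region. Suppression can hide such properties without falsifying any record. However, an adversary who knows the algorithm also learns from the choice of suppressed records.

In this paper, we determine how much suppression is needed. For $n$ independent records with known distributions and any $r$ properties fixed in advance, we give a randomized algorithm that suppresses $O(\sqrt{nr\log(1/\epsilon)})$ records in expectation. For every possible output, the posterior probability of each property stays within $\epsilon$ of its prior probability. The bound does not depend on the properties or on the attribute domains. The algorithm runs in polynomial time, given samplers for the records, evaluators for the properties, and their prior probabilities. We prove a matching lower bound, so the worst-case cost is $\Theta(\min\{n,\sqrt{nr\log(1/\epsilon)}\})$ for all $n$, $r$ and $\epsilon<1/2$. For exchangeable priors, which allow unknown skew, we show that publishing records costs no more than announcing only their value counts, up to $\epsilon$ in the posteriors and an additive square-root term.

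## 1 Introduction

Most privacy principles for microdata, such as $\ell$-diversity [2], restrict what can be inferred inside a small group of records. Xu, Wang, Fu and Wong [1] observed that a property of the *whole* table can also be a threat. If the most frequent sensitive value is frequent enough, identifying it is an inference about everyone in the table. They proposed to hide this value by suppressing records. They also showed that minimal suppression can betray it to an adversary who knows the algorithm, which they called an *eligibility attack*.

### 1.1 Motivations

The most frequent value is one property among many. A publisher may have to protect thousands at once.

- *Overlapping subpopulations.* The dominant disease may be sensitive in every region, age group and occupation.
- *Incremental data.* Small batches are often skewed by chance [1]. Whether a threshold was crossed may be sensitive for every day, week and month.
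- *Mining results.* The sensitive fact may be that a rule holds [5], or that a statistical test rejects. Such a fact is a complicated function of all the records.

This raises the general question behind [1]. How many records must be withheld to hide $r$ arbitrary properties from an adversary who knows the algorithm?

### 1.2 Attacks on Combined Suppression

Protecting each property separately does not work.

**Example 1** Let $X_1,\dots,X_5$ be independent fair bits. One ward holds patients 1, 2, 3 and another holds patients 3, 4, 5. The majority value of each ward is sensitive. Consider this rule for a ward: suppress randomly chosen majority records until the rest are tied. It removes one record or all three. It hides that ward's majority perfectly, because flipping the suppressed bits gives an equally likely table with the opposite majority.

Now apply the rule to both wards of the base table, and suppress every record selected by either. One possible output is $(*,0,*,0,1)$. The first rule must have selected only patient 1, so $X_2\neq X_3$ and $X_3=1$. The adversary learns with certainty that the majority of the second ward is 1. ■

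One could instead treat the $r$ properties as one secret with $2^r$ values. But hiding that secret completely can cost half the table already for $r\approx\log_2 n$ (Example 2).

### 1.3 Contributions

We solve the problem up to a constant factor in the worst case, for independent records with known distributions.

- *Privacy*: our algorithm keeps the posterior of each of the $r$ properties within $\epsilon$ of its prior. This holds for every output, with no failure probability (Theorem 2).
- *Utility*: it suppresses $O(\sqrt{nr\log(1/\epsilon)})$ records in expectation (Theorem 3). Unless this exceeds $n$, no algorithm has a smaller order of suppression in the worst case (Theorem 1).

Thus, for fixed $\epsilon$, any $o(n)$ properties can be hidden while a $1-o(1)$ fraction of the records is published unchanged. This is false for $\Omega(n)$ properties.

We define the problem in Section 2, prove the lower bound in Section 3, present the algorithm in Section 4, and bound its suppression in Section 5. Section 6 treats background knowledge, exchangeable priors, and the $\ell$-dichotomy problem of [1].

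### 1.4 Related Work

Adversaries who know the algorithm are studied in [3][4] for inferences about individuals. The work in [1] treats one global property and proves optimality within a particular family of algorithms. We treat arbitrary properties, and our lower bound applies to all algorithms. Attribute privacy [6] also protects global properties, but does so by adding noise to query answers.

The closest model is that of Ye, Cho and El Rouayheb [7]. They erase entries of a sequence to make it independent of a set of sensitive positions. Their mechanism ranges over all joint values of the secret.

For one event with probability between $\epsilon$ and $1-\epsilon$, our bound follows from Marton's transportation inequality [8]: couple the two conditional distributions and publish the records on which they agree. Algorithmic forms of such couplings appear in [9][10]. We know of no earlier bound for $r$ arbitrary properties that is polynomial in $r$.

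We borrow three ideas. Keeping expectations fixed by restricting the directions of a Gaussian process comes from Eldan's stochastic localization [11], in the controlled form used in [12][13]. Tightening a constraint only after it has drifted comes from the discrepancy algorithms of Bansal [14] and Lovett and Meka [15]. Placing an input record among fresh samples is used in [10]. Our main additions are a hierarchical coupling of many tables, and an analysis that converts its Euclidean distances into numbers of records with no loss depending on the domain size.

## 2 Problem Statement

The base table is $X=(X_1,\dots,X_n)$, where each record lies in a finite domain. Until Section 6, the records are independent, and $X$ has the prior distribution $\mu=\mu_1\times\dots\times\mu_n$. A *secret* is a function $f_j$ from tables to $[0,1]$, for example the indicator of a property. Throughout, $0<\epsilon<1/2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

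**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $n$, $r$ | The numbers of records and secrets |
| $X$, $Y$ | The base table and the published table |
| $f_j$, $p_j$ | The $j$-th secret and its prior mean $\mathbb E f_j(X)$ |
| $\epsilon$ | The permitted change in belief |
| $X^1,\dots,X^N$ | The true table and its decoys |

A *suppression algorithm* is a randomized map from $X$ to $Y$ with $Y_i\in\{X_i,*\}$ for every $i$. Its *cost* is the expected number of stars, over $X$ and the algorithm's random choices.

**Adversary Knowledge** The adversary sees $Y$, including the positions of the stars, and has the following knowledge.

- **K1**: The algorithm and the secrets, but not the algorithm's random choices.
- **K2**: The prior.

**Definition 1 ($\epsilon$-Hiding)** A suppression algorithm is *$\epsilon$-hiding* if, for every $j$ and every output $y$ of positive probability,
$$\big|\,\mathbb E[f_j(X)\mid Y=y]-p_j\,\big|\le\epsilon .\qquad ■$$

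Further processing of $Y$, such as generalization or more suppression, preserves this guarantee. The reason is that each new posterior is an average of old ones.

The guarantee covers only the listed secrets. A conjunction of secrets, or a fact about an individual, must be listed if it is to be protected.

## 3 Unavoidable Suppression

The $\ell$-candidacy condition of [1] expresses that a value can be hidden only if the alternatives remain possible. The same principle gives our lower bound. The hard secrets simply ask whether a batch is skewed.

**Theorem 1 (Lower Bound)** For all $n$, $r$ and $\epsilon$, there are $r$ properties of $n$ independent fair bits for which every $\epsilon$-hiding algorithm has cost at least $c\min\{n,\sqrt{nr\ln(1/\epsilon)}\}$. ■

*Proof:* We may assume $r\le n$, since secrets can be repeated. Form $r$ disjoint batches of $b=\lfloor n/r\rfloor$ records. Let $S_j$ be the number of ones in batch $j$. Let $\tau$ be the largest integer with $\Pr(S_1\ge\tau)>\epsilon$. Secret $j$ is the property $S_j\ge\tau$.

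Its posterior probability is always positive, so batch $j$ must contain at least $\tau-S_j$ stars. The cost is therefore at least $r\,\mathbb E(\tau-S_1)_+$.

By the Paley–Zygmund inequality, a sum of $s$ fair bits exceeds its mean by at least $\sqrt s/4$ with probability at least $3/32>1/11$. Put $q=\min\{b,\lfloor\log_{11}(1/\epsilon)\rfloor\}$.

If $q\ge1$, split a batch into $q$ parts of size at least $b/(2q)$. All parts have this excess with probability greater than $11^{-q}\ge\epsilon$. Hence $\mathbb E(\tau-S_1)_+\ge\tau-b/2\ge\sqrt{bq/32}$.

If $q=0$, then $\epsilon>1/11$. Since $\tau\ge b/2$, symmetry gives $\mathbb E(\tau-S_1)_+\ge 3\sqrt b/128$.

In both cases $\mathbb E(\tau-S_1)_+\ge c\min\{b,\sqrt{b\ln(1/\epsilon)}\}$. Multiply by $r$ and use $b\ge n/(2r)$. □

**Example 2** Split $n=b2^b$ fair bits into $2^b$ batches of size $b$. The index of the first all-ones batch, or the answer "none", is described by $b+1$ binary properties. An output that leaves every joint value of these properties possible cannot show any zero. Such an algorithm has cost at least $n/2$. In contrast, for fixed $\epsilon$, Theorem 3 below hides each of the $b+1$ properties at total cost $O(\sqrt{n\log n})$. ■

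## 4 Randomized Suppression

Our algorithm hides the true table among $N-1$ decoys and publishes the records on which all $N$ tables agree. Privacy requires that every secret average to about $p_j$ over the $N$ tables. Utility requires that the tables agree almost everywhere. Independent decoys meet only the first requirement, and identical decoys meet only the second.

### 4.1 Decoy Suppression

We generate the tables by Gaussian random walks. The walks share their noise, except in the few directions that currently affect the secrets. If a secret drifts nevertheless, it raises an *alarm*. Repeated alarms give it more independent noise.

**Parameters** Let $L$ be the least integer with $K:=4^L\ge132nr/\epsilon^3$. Put $N_0=1$ and, for $1\le k\le L$,
$$N_k=2^{16+6k}\lceil\epsilon^{-4}\rceil,\qquad \epsilon_k=2^{-k-4}\epsilon .$$
Then $N_k\epsilon_k^4\ge4^k$. Put $N=N_L$, $M=nK$ and $D=nM$. Let $\eta$ and $\delta$ be the largest integer powers of two satisfying
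$$\eta\le\frac1{4nND^2},\qquad \delta\le\frac{\eta^2}{9KD^2}\Big(\frac{\epsilon}{16L}\Big)^4,$$
and put $J=KD/\eta$. The numbers $N$, $D$, $J$ and $1/\delta$ are polynomial in $n$, $r$ and $1/\epsilon$.

**Groups** Fix successively finer partitions $\mathcal G_0,\dots,\mathcal G_L$ of $\{1,\dots,N\}$, where $\mathcal G_k$ has $N_k$ groups of equal size. Write $G_k(a)$ for the group of $\mathcal G_k$ containing $a$.

**Tables from vectors** Each record $i$ gets $M$ candidate values $w_{i1},\dots,w_{iM}$. A vector $z\in\mathbb R^D$ has one block $(z_{i1},\dots,z_{iM})$ per record. The table $\mathrm{tab}(z)$ has $w_{iv}$ as its $i$-th record, where $v$ maximizes $z_{iv}$. Put $F_j(z)=f_j(\mathrm{tab}(z))$.

**Levels** A secret $j$ that has raised $A_j$ alarms has *level* $k_j=\min\{L,\,1+\lfloor A_j/2\rfloor\}$.

> **Decoy process**
>
> **STEP-1:** Draw all $w_{iv}\sim\mu_i$ independently. Set every $B^a(0)=0\in\mathbb R^D$ and every $Z_j=A_j=0$.
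>
> **STEP-2:** For $t=0,\delta,\dots,1-\eta-\delta$, perform the following round.
>
> (a) For every $a$ and $j$, draw fresh standard Gaussian vectors $\gamma_1,\dots,\gamma_J$ and compute
> $$d_j^a=\frac1{J\sqrt{1-t}}\sum_{u=1}^J F_j\big(B^a(t)+\sqrt{1-t}\,\gamma_u\big)\gamma_u .$$
> For a group $G$, put $d_j^G=\sum_{a\in G}d_j^a$.
>
> (b) Put $V_0=\mathbb R^D$, $V_{L+1}=\{0\}$ and, for $1\le k\le L$,
> $$V_k=\mathrm{span}\{d_j^G:\ k_j\ge k,\ G\in\mathcal G_{k_j-1}\}.$$
> For $0\le k\le L$, let $P_k$ be the orthogonal projection onto $V_k\cap V_{k+1}^\perp$.
>
> (c) Draw a fresh standard Gaussian vector $\xi_G$ for each group $G$ of each partition. Set $B^a(t+\delta)=B^a(t)+\Delta B^a$, where
> $$\Delta B^a=\sqrt\delta\sum_{k=0}^LP_k\,\xi_{G_k(a)} .$$
>
> (d) Add $\Delta Z_j=\frac1N\sum_a\langle d_j^a,\Delta B^a\rangle$ to $Z_j$. Secret $j$ raises an alarm if $Z_j$ is now at distance at least $\epsilon_{k_j}$ from its value at the previous alarm (from 0, if there was none).
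>
> **STEP-3:** Obtain $B^a(1)$ from $B^a(1-\eta)$ by adding an $\mathcal N(0,\eta I)$ vector, independently for each $a$. Return the tables $X^a=\mathrm{tab}(B^a(1))$.

**Figure 1** The decoy process

The spaces $V_k$ decrease with $k$, so the projections $P_k$ are mutually orthogonal and sum to the identity. Hence, given everything before step (c), each $\Delta B^a$ is $\mathcal N(0,\delta I)$. Each $B^a$ on its own is therefore an ordinary Gaussian walk, whose future increments are independent of the history of the process. In particular, $X^a\sim\mu$.

**Lemma 1 (Planting)** Fix $a$. Given $X\sim\mu$, we can run the decoy process so that it has the distribution specified in Figure 1 and $X^a=X$. ■

*Proof:* First draw the entire walk $B^a$, independently of $X$. In each block $i$, set $w_{iv}=X_i$ for the index $v$ that maximizes $B^a_{iv}(1)$. Draw the other candidates afresh. The array $w$ has the required distribution and is independent of the walk.

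Now run the process. In each round, use the single vector $\xi=\Delta B^a/\sqrt\delta$ in place of all of $\xi_{G_0(a)},\dots,\xi_{G_L(a)}$. The process uses these vectors only through $P_k\xi_{G_k(a)}$. The vectors $P_0\xi,\dots,P_L\xi$ have the same conditional joint distribution, because the projections are mutually orthogonal. In STEP-3, use the prescribed last increment of $B^a$. □

Let $\bar f_j=\frac1N\sum_af_j(X^a)$. Call the $N$ tables *balanced* if $|\bar f_j-p_j|\le\epsilon/2$ for all $j$.

> **Decoy suppression**
>
> **Input:** The base table $X$. **Output:** $Y$.
>
> **STEP-1:** Pick $a^*$ uniformly from $1,\dots,N$. Run the decoy process with $X^{a^*}=X$.
>
> **STEP-2:** Toss a coin with head probability $1/n$. If it shows heads, or the tables are not balanced, suppress every record. Otherwise, publish record $i$ exactly when $X_i^1=\dots=X_i^N$.

**Figure 2** Decoy suppression

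The running time is polynomial in $n$, $r$ and $1/\epsilon$. Here the $p_j$ are given as input. We count as one step a real arithmetic operation, a random draw (including from $\mu_i$), or an evaluation of a secret.

### 4.2 Privacy of Decoy Suppression

The next lemma says that the alarms keep the tables balanced, and that high levels are rarely needed.

**Lemma 2 (Balance)**

1. In every round, $\mathbb E\,\mathrm{rank}(P_k)\le4^{1-k}r$ for $1\le k\le L$.
2. The tables are unbalanced with probability at most $\epsilon/(2n)$. ■

The proof appears in the Appendix.

**Theorem 2 (Privacy)** For every product prior and any $r$ secrets, decoy suppression is $\epsilon$-hiding. ■

*Proof:* By Lemma 1, the joint distribution of the tables does not depend on $a^*$. So $a^*$ is still uniform given the tables and the coin. The output is a function of the tables and the coin. Therefore
$$\mathbb E[f_j(X)\mid Y]=\mathbb E[\bar f_j\mid Y].$$
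An output that shows some record arises only from balanced tables, so its posterior is within $\epsilon/2$ of $p_j$.

The all-star output has probability at least $1/n$. Given this output, the tables are unbalanced with probability at most $\epsilon/2$, by Lemma 2(2). Its posterior is thus within $\epsilon/2+\epsilon/2$ of $p_j$. □

## 5 Optimality of Decoy Suppression

We show that the cost matches Theorem 1. The walks stay close in Euclidean distance, but this alone is insufficient. Their differences might concentrate on exactly those blocks whose largest coordinates are nearly tied.

We exclude this by considering when the differences arise. An early difference is fixed before the near-ties are known. A late difference is small.

For $g\in\mathbb R^M$, define the *margin* of coordinate $v$ by
$$\mathrm{mar}_v(g)=\big|g_v-\max_{u\ne v}g_u\big|.$$
Let $\lambda$ be the expected second largest of $M$ independent standard normal variables. Our $M$ exceeds 100, so $\lambda\ge1$. Put $\psi(x)=\min\{x,1/x\}^{1/4}$. For a random vector $h$, write $\|h\|=(\mathbb E|h|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm.

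**Lemma 3 (Margins)** Let $0<\sigma\le1/2$ and $g=b+\sqrt\sigma\,\xi$, where $b\sim\mathcal N(0,(1-\sigma)I_M)$. Let $h\in[0,\infty)^M$ be random, and let $\xi$ be a standard Gaussian vector independent of the pair $(b,h)$. Then
$$\Pr\big(\exists v:\ \mathrm{mar}_v(g)\le h_v\big)\le C\,\psi(\sigma\lambda^2)\,\sigma^{-1/2}\,\|h\| .\qquad ■$$

The factor $\psi$ is summable over dyadic values of $\sigma$, uniformly in $M$. This is why the domain size does not enter our bound. We also need a standard type of maximal inequality.

**Lemma 4 (Maxima)** Let $x=\sum_t\theta_t\xi_t$ be a finite sum in $\mathbb R^q$, with $q\ge3$. Suppose that each scalar $\theta_t$ is bounded and determined by the past, and each $\xi_t$ is standard Gaussian and independent of the past. Then
$$\mathbb E\max_u x_u^2\le2e\ln q\cdot\mathbb E\sum_t\theta_t^2 .\qquad ■$$

Both lemmas are proved in the Appendix.

**Theorem 3 (Optimality)** For every product prior and any $r$ secrets, decoy suppression has cost at most $C\sqrt{nr\ln(1/\epsilon)}$. Hence the least cost of $\epsilon$-hiding, in the worst case over product priors and $r$ secrets, is
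$$\Theta\big(\min\{n,\ \sqrt{nr\ln(1/\epsilon)}\}\big).\qquad ■$$

*Proof:* The coin and the unbalanced case add at most 2 to the cost. It remains to count the records on which the tables disagree.

*Distances.* For $s=1,\dots,\log_2(1/\eta)$, let window $s$ consist of the rounds with $1-2^{1-s}\le t<1-2^{-s}$. For $k\ge1$ and $G\in\mathcal G_k$, put
$$x^{s}_G=\sum_{t\text{ in window }s}\sqrt\delta\,P_k\xi_G\in\mathbb R^D .$$
Fix a coordinate $(i,v)$. In each round, its increments for the groups $G\in\mathcal G_k$ are conditionally independent, with common variance $\delta(P_k)_{iv,iv}$. Apply Lemma 4, sum over coordinates, and use Lemma 2(1):
$$\sum_{i,v}\mathbb E\max_{G\in\mathcal G_k}(x^s_{G,iv})^2\le2e\ln N_k\cdot2^{-s}\cdot4^{1-k}r .$$
Define $h^s\in\mathbb R^D$ by
$$h^s_{iv}=2\sum_{k=1}^L\max_{G\in\mathcal G_k}|x^s_{G,iv}|,$$
and add $D^{-1/2}$ to every coordinate of $h^1$. Since $\ln N_k\le C(k+\ln(1/\epsilon))$, the triangle inequality gives
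$$\|h^s\|\le C\sqrt{2^{-s}r\ln(1/\epsilon)} .\tag{1}$$
Note that $h^s$ is determined by time $1-2^{-s}$.

By Chebyshev's inequality, all $ND$ scalar increments in STEP-3 of Figure 1 have absolute value at most $D^{-1/2}/2$, except with probability $4ND^2\eta\le1/n$. The exception adds at most 1 to the cost. Outside it, since the noise in the range of $P_0$ is shared by all walks,
$$|B^a_{iv}(1)-B^1_{iv}(1)|\le h_{iv}:=\sum_sh^s_{iv}\qquad\text{for all }a,i,v .$$

*Disagreements.* Let $g_i$ be block $i$ of $B^1(1)$, with largest coordinate $v$. If the tables disagree on record $i$, then some other walk has its largest coordinate at $v'\neq v$. Hence $0\le g_{iv}-g_{iv'}\le h_{iv}+h_{iv'}$.

The margins of both $v$ and $v'$ are at most $g_{iv}-g_{iv'}$. So some $u\in\{v,v'\}$ satisfies $\mathrm{mar}_u(g_i)\le2h_{iu}$.

Put $\psi_s=\psi(2^{-s}\lambda^2)$, $\Psi=\sum_s\sqrt{\psi_s}$ and $\omega_s=\sqrt{\psi_s}/\Psi$. Summing two geometric series gives $\Psi\le C$. Since $\sum_s\omega_s=1$, there is a window $s$ with
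$$\mathrm{mar}_u(g_i)\le2h^s_{iu}/\omega_s .$$

Let $h^s_i$ be block $i$ of $h^s$. Apply Lemma 3 with $\sigma=2^{-s}$, with $b$ equal to block $i$ of $B^1(1-2^{-s})$, and with the vector $2h^s_i/\omega_s$. The independence hypothesis holds because the later increments of $B^1$ are independent of the history.

By Cauchy–Schwarz, $\sum_i\|h_i^s\|\le\sqrt n\,\|h^s\|$. Together with (1), this bounds the expected number of disagreements by
$$C\sum_s\frac{\psi_s}{\omega_s}\,2^{s/2}\sqrt n\,\|h^s\|\le C\,\Psi^2\sqrt{nr\ln(1/\epsilon)} .$$
This proves the cost bound. The second statement follows from Theorems 1 and 2, since the cost never exceeds $n$. □

## 6 Dependent and Skewed Data

We now go beyond a single product prior. We make no claim about running time in this section.

### 6.1 Background Knowledge

An adversary who already knows an event of $\mu$-probability at least $1/\alpha$ has a prior $\nu$ with $\nu\le\alpha\mu$ pointwise. Such knowledge affects only the logarithm.

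**Theorem 4 (Dominated Priors)** Let $\mu$ be a product distribution, and let $\nu_1,\dots,\nu_q$ be given priors, each at most $\alpha\mu$. For any $r$ secrets, one algorithm is $\epsilon$-hiding under each of these priors, and has cost at most $C\sqrt{nrq\ln(\alpha/\epsilon)}$ under each. ■

*Proof:* For each listed prior $\nu$, let $\rho=\nu/\mu$ on the support of $\mu$. Run decoy suppression for $\mu$ with tolerance $\epsilon/(4\alpha)$, on the $q(r+1)$ secrets $\rho/\alpha$ and $\rho f_j/\alpha$. For every output $y$, Theorem 2 gives
$$|\mathbb E_\mu[\rho\mid y]-1|\le\epsilon/4,\qquad|\mathbb E_\mu[\rho f_j\mid y]-\mathbb E_\nu f_j|\le\epsilon/4 .$$
Thus $\mathbb E_\nu[f_j\mid y]=\mathbb E_\mu[\rho f_j\mid y]/\mathbb E_\mu[\rho\mid y]$ is within $\epsilon$ of $\mathbb E_\nu f_j$.

Also, $\Pr_\nu(y)=\Pr_\mu(y)\,\mathbb E_\mu[\rho\mid y]\le2\Pr_\mu(y)$. So the cost under $\nu$ is at most twice the bound of Theorem 3. □

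### 6.2 Unknown Skew

Suppose now that each record takes one of $m$ values. Let the prior be *exchangeable*, that is, invariant under permutations of the records. This includes sampling from a Zipf distribution whose ranking of the values is unknown to the adversary. Here the frequencies themselves may force linear suppression. We show that they are essentially the only obstacle, even for secrets that concern particular groups of records.

A *count rule* is a randomized map from $X$ to a vector $z$ of $m$ nonnegative integers, where $z_v$ is at most the frequency of value $v$ in $X$. It announces $z$ and publishes no record. Its cost is $\mathbb E(n-\sum_vz_v)$.

Let $R\subseteq[0,1]^r$ be a convex set of acceptable posterior vectors that contains $(p_1,\dots,p_r)$. For example, $R$ may require every posterior to be at most $1/\ell$. Let $R^\epsilon$ be the $\epsilon$-neighborhood of $R$ in the maximum norm. Write $\mathrm{OPT}(R)$ and $\mathrm{CNT}(R)$ for the infimal costs of suppression algorithms and of count rules whose posterior vectors always lie in $R$.

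**Theorem 5 (Counts Suffice)** For every exchangeable prior and any $r$ secrets, $\mathrm{CNT}(R)\le\mathrm{OPT}(R)$ and
$$\mathrm{OPT}(R^\epsilon)\le\mathrm{CNT}(R)+C\sqrt{nr\big(m\ln(n+1)+\ln(1/\epsilon)\big)} .\qquad ■$$

*Proof:* For the first inequality, announce the counts of the published records and use the convexity of $R$.

For the second, take a count rule whose posteriors lie in $R$. Given its output $z$, keep a uniformly random set of $z_v$ records of each value $v$. Replace the other records by a new symbol $\circ$, and call the result $W$. Let $\mathcal T_z$ be the set of strings with $z_v$ copies of each value $v$ and $\circ$ elsewhere.

For $w\in\mathcal T_z$, let $\kappa_z(w\mid x)$ be the probability that this thinning turns $x$ into $w$. It is zero if the thinning is impossible. Then
$$\Pr(W=w)\le\sum_x\Pr(X=x)\,\kappa_z(w\mid x)\le1/|\mathcal T_z| .$$
The last step holds because, by exchangeability, the middle expression is constant on $\mathcal T_z$, and its sum over $\mathcal T_z$ is at most 1.

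Let $\mu_z$ be the i.i.d. distribution whose symbol probabilities are the relative frequencies in $\mathcal T_z$. Under $\mu_z$, the class $\mathcal T_z$ is the most likely of at most $(n+1)^m$ frequency classes [19]. Hence the distribution of $W$ given $z$ is at most $\alpha_z\mu_z$, where $\alpha_z=(n+1)^m/\Pr(z)$.

Apply Theorem 4 to $W$, with the secrets $w\mapsto\mathbb E[f_j(X)\mid W=w]$, set to zero on strings that cannot occur. Given $z$ and the resulting string, the posterior vector is within $\epsilon$ of the one given $z$ alone. It therefore lies in $R^\epsilon$. Publish this string with each $\circ$ replaced by a star. By convexity, the posterior remains in $R^\epsilon$.

The extra cost is at most $C\,\mathbb E\sqrt{nr\ln(\alpha_z/\epsilon)}$. Jensen's inequality and $\mathbb E\ln(1/\Pr(z))\le m\ln(n+1)$ complete the proof. □

### 6.3 $\ell$-Dichotomy for Many Subpopulations

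A table is *$\ell$-eligible* if no sensitive value occupies more than a $1/\ell$ fraction of it. The $\ell$-dichotomy problem [1] asks for an $\ell$-eligible output under which no value is the dominant one with posterior probability above $1/\ell$. Let $\mathrm{el}(X)$ be the least number of suppressions that makes $X$ $\ell$-eligible. Every solution must suppress at least this many records.

**Corollary 1** Let the records be independent, with $m$ sensitive values, and let $\ell\ge2$ be an integer. Fix $d$ possibly overlapping subpopulations. Suppose that, in each of them, every value has prior probability at most $1/\ell-\epsilon$ of being the most frequent, with ties broken by a fixed rule.

Then some algorithm always publishes an $\ell$-eligible table, keeps all $dm$ posterior probabilities at most $1/\ell$, and has cost at most
$$\mathbb E\,\mathrm{el}(X)+C\ell\sqrt{ndm\ln(1/\epsilon)} .\qquad ■$$

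*Proof:* Run decoy suppression on the $dm$ properties, and publish a largest $\ell$-eligible part of its output. This preserves privacy. By Theorem 3, it suffices to show that if the first stage suppresses $s$ records, then at most $\mathrm{el}(X)+\ell s$ are lost in total.

Take a largest $\ell$-eligible part of $X$, and let $b$ be its largest frequency. Remove from it the records suppressed in the first stage. The *deficit*, defined as $\ell b$ minus the current size, is now at most $s$.

While the deficit is positive, fewer than $\ell$ values have frequency $b$. Remove one record of each such value, and decrease $b$ by one. The deficit falls by at least one. After at most $s$ repetitions the table is $\ell$-eligible, and at most $(\ell-1)s$ further records have been removed. □

## 7 Conclusions

We determined the worst-case cost of hiding $r$ properties of $n$ independent records from an adversary who knows the algorithm. It has order $\min\{n,\sqrt{nr\log(1/\epsilon)}\}$, and it is attained by publishing what the true table shares with suitably coupled decoys. For exchangeable priors, the problem reduces to one about announcing counts, up to $\epsilon$ and a square-root term.

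The guarantees require the prior, or a list of dominated priors, to be known. Our constants and the polynomial running time are large, and we have not evaluated the algorithm empirically. Finding a practical algorithm with the same bound remains open.

## Appendix

### Proof of Lemma 2

Fix a secret $j$ and omit its index. We show that $Z$ tracks $\bar f-p$, and that the alarms keep $Z$ small.

**One walk.** For a fresh standard Gaussian vector $\gamma$, put
$$U^a(t)=\mathbb E_\gamma F\big(B^a(t)+\sqrt{1-t}\,\gamma\big).$$
This is a martingale with values in $[0,1]$. Its initial value $U(0)$ does not depend on $a$.

Condition on the history before round $t$. Let $H(\gamma)=F(B^a(t)+\sqrt{1-t}\,\gamma)$ and $\rho^2=\delta/(1-t)$. Then $U^a(t+\delta)$ is the Gaussian noise operator with correlation $\rho$ applied to $H$, evaluated at $\Delta B^a/\sqrt\delta$. This operator multiplies the degree-$k$ Hermite component by $\rho^k$ [16]. Hence
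$$\Delta U^a=\langle\nabla^a,\Delta B^a\rangle+R^a,\qquad\nabla^a=\frac{\mathbb E_\gamma[H(\gamma)\gamma]}{\sqrt{1-t}} .\tag{2}$$
The remainder $R^a$ is orthogonal to all affine functions of $\Delta B^a$, and $\mathbb E(R^a)^2\le\rho^4\le\delta^2/\eta^2$.

The vector $d^a$ is an unbiased estimate of $\nabla^a$, and
$$\mathbb E|d^a-\nabla^a|^2\le\frac D{J\eta}=\frac1K,\qquad\mathbb E|d^a|^4\le\frac{\mathbb E|\gamma|^4}{\eta^2}\le\frac{3D^2}{\eta^2}.\tag{3}$$
By (2), $\delta|\nabla^a|^2$ is at most the conditional variance of $\Delta U^a$. From any stopping time onward, these variances have expected sum at most $1/4$. So, conditionally on the history at the end of any round,
$$\mathbb E\sum_{\text{later rounds}}\delta|d^a|^2\le\frac14+\frac1K\le1 .\tag{4}$$
The same bound holds from the start.

**Alarms.** Suppose that the secret is at level $k$. If $k'<k$, every $G\in\mathcal G_{k'}$ is a union of groups of $\mathcal G_{k-1}$. Thus $d^G\in V_k\subseteq V_{k'+1}$, and $P_{k'}d^G=0$. It follows that
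$$\Delta Z=\frac{\sqrt\delta}N\sum_{k'\ge k}\ \sum_{G\in\mathcal G_{k'}}\langle P_{k'}d^G,\xi_G\rangle .$$
Every group in this sum has at most $N/N_k$ members. Given everything before step (c), $\Delta Z$ is a centered Gaussian. By Cauchy–Schwarz and the orthogonality of the projections, its variance is at most
$$\frac1{N_k}\cdot\frac1N\sum_a\delta|d^a|^2 .\tag{5}$$

Start at time 0 or at an alarm, with the secret at level $k$. Stop $Z$ at the next alarm, or at the end of STEP-2. By (4) and (5), its displacement has conditional second moment at most $1/N_k$. So the next alarm occurs with conditional probability at most $1/(N_k\epsilon_k^2)$.

Alarms number $2k-1$ and $2k$ are both raised at level $k$. Therefore, for $1\le k\le L$,
$$\Pr(\text{at least }2k\text{ alarms})\le\frac1{N_k^2\epsilon_k^4}\le\frac{4^{-k}}{N_k}.\tag{6}$$

The rank of $P_k$ is at most $N_{k-1}$ times the number of secrets at level $k$. For $k=1$ this is at most $r$. For $k\ge2$, each such secret has raised at least $2(k-1)$ alarms. So (6) proves part 1.

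**The size of $Z$.** By (3) and (5), each round has $\mathbb E(\Delta Z)^4\le9\delta^2D^2/\eta^2$. There are at most $1/\delta$ rounds. By the choice of $\delta$, all of them have $|\Delta Z|\le\epsilon/(16L)$, except with probability $1/K$. By (6), there are fewer than $2L$ alarms, except with probability $1/K$.

Outside these two events, the alarms divide the rounds into at most $2L$ stretches, with at most two at each level. In a stretch at level $k$, $Z$ moves by at most $\epsilon_k+\epsilon/(16L)$. Its final value thus satisfies
$$|Z|\le2\sum_k\epsilon_k+\epsilon/8\le\epsilon/4 .$$

**Tracking.** Write
$$\bar f-p-Z=\big(U(0)-p\big)+\frac1N\sum_a\sum_t\big(\Delta U^a-\langle d^a,\Delta B^a\rangle\big)+\frac1N\sum_a\big(F(B^a(1))-U^a(1-\eta)\big).$$
The three terms are successive martingale increments, so they are orthogonal. We bound their second moments.

1. For independent standard Gaussian vectors $\gamma,\gamma'$, we have $\mathbb E(U(0)-p)^2=\mathbb E[(F(\gamma)-p)(F(\gamma')-p)]$. If $\gamma$ and $\gamma'$ select different candidates in every block, the two tables are independent samples of $\mu$ and contribute zero. The other case has probability at most $n/M=1/K$.
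2. For each $a$, the inner sum in the second term is a martingale. By (2) and (3), its second moment is at most $\delta/\eta^2+1/K\le2/K$. By convexity, the average over $a$ obeys the same bound.
3. The summands of the third term are conditionally independent and centered. Its second moment is at most $1/N\le1/K$.

By Chebyshev's inequality, $|\bar f-p-Z|>\epsilon/4$ with probability at most $64/(K\epsilon^2)$. A union bound over the three exceptional events and the $r$ secrets gives failure probability at most $66r/(K\epsilon^2)\le\epsilon/(2n)$. This proves part 2. □

### Proof of Lemma 3

Put $x=\sigma\lambda^2$ and $H=1/\lambda+\sigma\lambda/32=\sqrt\sigma\,(x^{-1/2}+x^{1/2}/32)$. By Markov's inequality,
$$\Pr(\max_vh_v>H)\le\|h\|/H\le32\,\psi(x)\,\sigma^{-1/2}\|h\| .\tag{7}$$

It remains to treat coordinates with $h_v\le H$. Let $p(z\mid y)$ be the density of $\mathcal N(y,\sigma)$, and let $\Gamma_v=\max_{u\ne v}g_u$. Define
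$$\kappa(y,\Gamma)=\sup_{0<u\le H}\frac1u\int_{\Gamma-u}^{\Gamma+u}p(z\mid y)\,dz .$$
Condition on $b$, $h$ and all $\xi_u$ with $u\neq v$. The probability that $\mathrm{mar}_v(g)\le h_v\le H$ is then at most $h_v\,\kappa(b_v,\Gamma_v)$. By Cauchy–Schwarz and symmetry,
$$\sum_v\Pr\big(\mathrm{mar}_v(g)\le h_v\le H\big)\le\|h\|\,\big(M\,\mathbb E\,\kappa(b_1,\Gamma_1)^2\big)^{1/2}.\tag{8}$$
Note that $b_1$ and $\Gamma_1$ are independent.

**Averaging over $b_1$.** Let $\pi$ be the density of $b_1$. Completing the square gives
$$\pi(y)\,p(z\mid y)^2=A(z)\,q(y-\beta z),\qquad A(z)\le\sigma^{-1/2}e^{-z^2/(2-\sigma)} .$$
Here $\beta=2(1-\sigma)/(2-\sigma)>0$, and $q$ is a centered Gaussian probability density depending only on $\sigma$. Therefore
$$\sqrt{\pi(y)}\,\kappa(y,\Gamma)\le2\max_{|z-\Gamma|\le H}\sqrt{A(z)}\cdot(\mathcal M\sqrt q)(y-\beta\Gamma),$$
where $\mathcal M$ is the centered Hardy–Littlewood maximal operator. This operator is bounded on $L^2(\mathbb R)$ [18], and $\sqrt q$ has $L^2$ norm 1.

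We have $z^2\ge\Gamma^2-2H|\Gamma|$ for $|z-\Gamma|\le H$, and $1/2+\sigma/4\le1/(2-\sigma)\le1$. Squaring and integrating over $y$ thus gives, for fixed $\Gamma$,
$$\mathbb E\,\kappa(b_1,\Gamma)^2\le C\sigma^{-1/2}\varphi(\Gamma)\exp\big(-\sigma\Gamma^2/4+2H|\Gamma|\big).$$
Here and below, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

**Averaging over $\Gamma_1$.** The density of $\Gamma_1$ is $(M-1)\varphi\Phi^{M-2}$. The density of the second largest coordinate $\Lambda$ of $g$ is $M(M-1)\varphi\Phi^{M-2}(1-\Phi)$. Since $\varphi(z)/(1-\Phi(z))\le1+|z|$,
$$M\,\mathbb E\,\kappa(b_1,\Gamma_1)^2\le C\sigma^{-1/2}\,\mathbb E\Big[(1+|\Lambda|)\exp\big(-\sigma\Lambda^2/4+2H|\Lambda|\big)\Big].$$
Write $\Lambda=\lambda+\zeta$. As $\Lambda$ is a 1-Lipschitz function of a standard Gaussian vector, $\Pr(|\zeta|>u)\le2e^{-u^2/2}$ [17].

Now $\Lambda^2\ge\lambda^2/2-\zeta^2$. Also, since $\lambda\ge1$,
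$$2H|\Lambda|\le2+2|\zeta|+\sigma(3\lambda^2+\zeta^2)/32 .$$
As $\sigma\le1/2$, the exponent is at most $-x/32+\zeta^2/4+2|\zeta|+2$. Hence
$$M\,\mathbb E\,\kappa(b_1,\Gamma_1)^2\le C\sigma^{-1/2}\lambda e^{-x/32}=C\sigma^{-1}x^{1/2}e^{-x/32}\le C\sigma^{-1}\psi(x)^2 .$$
Substitute this into (8) and add (7). □

### Proof of Lemma 4

Let $p=2\ln q>2$ and $Q(x)=\|x\|_p^2$. The gradient of $Q$ is Lipschitz. Away from the origin, differentiation and Hölder's inequality give
$$\sum_u\partial_u^2Q(x)\le2(p-1)\,\|x\|_p^{2-p}\sum_u|x_u|^{p-2}\le2(p-1)\,q^{2/p}\le2ep .$$
By the heat equation, $\mathbb E\,Q(x+\theta\xi)\le Q(x)+ep\,\theta^2$ for fixed $x$ and $\theta$ and standard Gaussian $\xi$. Apply this to each increment in turn, and use $\max_ux_u^2\le Q(x)$. □
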